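\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\qr}{\mathbf{qr}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\dT}{\delta_{\mathrm{Truncate}}}

\title{Sharp Convergence Bounds for Truncated Orthogonal Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncated Orthogonal Iteration computes $m$ sparse leading eigenvectors by keeping only the largest entries of each column before every QR factorization. We prove that it converges linearly, at any prescribed rate above $\gamma=\lambda_{m+1}/\lambda_m$, down to a perturbation error and a truncation error. The latter vanishes for exactly sparse eigenvectors. If the eigenvectors are concentrated on $s$ coordinates and $v_0$ is the product of the initial canonical cosines, the rate $(1+\gamma)/2$ is obtained by keeping $O(s/((1-\gamma)^2v_0^2))$ entries per column, with an absolute constant. Explicit fixed points show that this truncation level and both errors are optimal up to constants for $\gamma\ge5/6$. They also show that the previously stated convergence bound for the method is false. A second, local theorem lets each column's truncation level depend only on the eigenvectors whose eigenvalues are within a factor four of its own. Neither theorem needs gaps among the leading $m$ eigenvalues.
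\end{abstract}

\section{Introduction}
Eigenvectors concentrated on few coordinates are sought in sparse principal component analysis, where they are easier to interpret, and in very large eigenvalue computations, where dense vectors cannot be stored. We use the perturbation model of Liu and Aravkin~\cite{LA}. A positive semidefinite matrix $\bar A\in\mathbb R^{p\times p}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $p_1,\dots,p_p$. We observe $A=\bar A+E$ and want the span of $P=[p_1,\dots,p_m]$. Throughout,
\[
\gamma=\lambda_{m+1}/\lambda_m<1,\qquad g=1-\gamma .
\]

For $m=1$, the truncated power method was analyzed by Yuan and Zhang~\cite{YZ}, and more recently by Kumar, Sarkar, Tian and Zhang~\cite{KSTZ} and by Haj{\l}asz, Musco, Weare and Webber~\cite{HMWW}. The last paper shows that keeping $10s/(g^2v_0^2)$ entries suffices for a nearly $s$-sparse eigenvector and initial overlap $v_0$. Its authors expect, but do not prove, that this order is necessary. Extending such results by deflation is delicate, because an inexact deflation can make the next eigenvector dense~\cite{KSTZ}.

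Block methods avoid deflation. Ma~\cite{Ma} studies entrywise thresholding in the spiked covariance model, and Wang, Lu and Liu~\cite{WLL} study a method that truncates whole rows. Liu and Aravkin proposed Truncated Orthogonal Iteration (TOrth), which keeps $k_i$ entries in column $i$. Their main theorem is a one-step bound on $\|\sin\Theta(P,Q_t)\|_F^2$. It involves the ratio $\|P^TQ_t\|_F^2/\|P^TQ_t\|_2^2$ at the new iterate, and a multiple of
\begin{equation}\label{eq:old}
2m\sqrt{\min\{\max_i\|p_i\|_0,\ p-\min_ik_i\}/p}.
\end{equation}
It therefore does not imply convergence even when $E=0$ and $P$ is exactly sparse. We will also see that it does not hold as stated (Remark~\ref{rem:false}). We know of no other convergence theorem for TOrth with $m>1$.

\textbf{Contributions.} We analyze TOrth without modifying it. Theorem~\ref{thm:main} gives a non-asymptotic contraction from any start with $P^TQ_0$ nonsingular, provided enough entries are kept and the perturbation is small enough. Its constants are absolute, its perturbation term involves only small submatrices of $E$, and its truncation term is zero for exactly sparse eigenvectors. The proof rests on the fact that the Fubini--Study angle between subspaces can be controlled by Frobenius norm estimates, which column-wise truncation respects. Theorem~\ref{thm:local} shows that near the solution a column needs to accommodate only the eigenvectors with comparable eigenvalues. Section~\ref{sec:examples} gives matching lower bounds, which for $m=1$ confirm the expectation of~\cite{HMWW}.

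\medskip
\textbf{Notation:} Let $\Lambda=\diag(\lambda_1,\dots,\lambda_m)$ and $P^\perp=[p_{m+1},\dots,p_p]$. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|\cdot\|_0$ counts nonzeros. For an index set $S$, the vector $z_S$ and the matrix $Z_S$ are obtained by zeroing the rows outside $S$. The submatrix of $E$ with rows $I$ and columns $J$ is $E_{I,J}$. We write $\qr(Z)$ for the orthonormal factor in the thin QR factorization whose triangular factor has positive diagonal. Constants in $O(\cdot)$ are absolute.

\section{Methodology}\label{sec:method}
The method of~\cite{LA} is the following.

\medskip
\noindent\textbf{Algorithm (TOrth).} Given $A$, a matrix $Q_0\in\mathbb R^{p\times m}$ with orthonormal columns, and integers $k_1,\dots,k_m\le p$, repeat for $t=1,2,\dots$:
\begin{enumerate}
\item For each column $q_i$ of $Q_{t-1}$, let $F_i$ index $k_i$ entries of $Aq_i$ of largest absolute value, with ties broken arbitrarily.
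\item Form the matrix $\hat Z$ with columns $(Aq_i)_{F_i}$.
\item Set $Q_t=\qr(\hat Z)$.
\end{enumerate}

The analysis attaches a reference set $S_i$ of coordinates to column $i$. These sets are specified in each theorem and are not known to the algorithm. Let $r$ be $|\bigcup_iS_i|$ plus the larger of $\sum_ik_i$ and the number of nonzero rows of $Q_0$. We measure the perturbation by
\begin{equation}\label{eq:nurho}
\nu^2=\sum_{i=1}^m\ \max_{|I|\le k_i+|S_i|}\|E_{I,S_i}\|_2^2,
\qquad
\rho=\max_{|I|,|J|\le r}\|E_{I,J}\|_2 .
\end{equation}
The quantity $\rho$ accounts for the fill-in caused by QR. It appears in our hypotheses but not in our error bounds.

Consider one step from $Q=Q_{t-1}$ to $Q^+=Q_t$. Let $N$ have columns $(Eq_i)_{F_i\cup S_i}$, and put
\begin{equation}\label{eq:split}
Z=\bar AQ+N,\qquad \Delta=Z-\hat Z .
\end{equation}
Column $z_i$ of $Z$ agrees with $Aq_i$ on $F_i\cup S_i$. Hence column $i$ of $\hat Z$ is $(z_i)_{F_i}$, and the entries of $z_i$ on $F_i\setminus S_i$ dominate those on $S_i\setminus F_i$ in absolute value.

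Let $G$ be any matrix whose $i$th column is supported in $S_i$ and has norm at most one, for every $i$. Each iterate after $Q_0$ has at most $\sum_ik_i$ nonzero rows, so $Q-G$ has at most $r$. Writing $EQ=EG+E(Q-G)$ gives
\begin{equation}\label{eq:noise}
\|N\|_F\le\nu+\rho\|Q-G\|_F .
\end{equation}

\section{Analysis}\label{sec:analysis}

\subsection{Preliminaries}
For $Q\in\mathbb R^{p\times m}$ with orthonormal columns, the singular values of $P^TQ$ are the cosines of the canonical angles $\theta_1,\dots,\theta_m$; see~\cite{SS}. We write $\Theta(P,Q)=\diag(\theta_1,\dots,\theta_m)$, so that $\|\sin\Theta(P,Q)\|_F=\|P^{\perp T}Q\|_F$.

\begin{definition}
The cosine and the tangent of the Fubini--Study angle between the spans of $P$ and $Q$ are
\[
v(Q)=|\det P^TQ|=\prod_j\cos\theta_j,\qquad \tau(Q)=\sqrt{v(Q)^{-2}-1}.
\]
\end{definition}

Since $1+\tau(Q)^2=\prod_j(1+\tan^2\theta_j)$, we have
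\begin{equation}\label{eq:compare}
\|\sin\Theta\|_F^2\le\|\tan\Theta\|_F^2\le\tau(Q)^2\le\exp(\|\tan\Theta\|_F^2)-1 .
\end{equation}

\subsection{Convergence Analysis}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $S$ be any set of $s$ coordinates, take $S_i=S$ in~\eqref{eq:nurho}, and let $\eta=\|(P\Lambda)_{S^c}\|_F/\lambda_m$. Fix a rate $\kappa\in(\gamma,1)$, put $h=\kappa-\gamma$, and define
\[
\delta_E=\frac{11\,\nu}{h\lambda_m},\qquad \dT=\frac{5\,\eta}{\sqrt{\kappa h}} .
\]
Suppose that $v_0=v(Q_0)>0$ and
\begin{equation}\label{eq:hyp}
k_i\ge\min\Big\{p,\ \frac{100\,\kappa^2s}{h^2v_0^2}\Big\}\ \text{ for all }i,\qquad
\rho\le\frac{hv_0\lambda_m}{20},\qquad
\max\{\delta_E,\dT\}\le\frac{v_0}5 .
\end{equation}
Then $\hat Z$ has full column rank at every step of TOrth, and for all $t\ge1$
\begin{equation}\label{eq:onestep}
\tau(Q_t)\le\max\{\kappa\,\tau(Q_{t-1}),\ \delta_E,\ \dT\}.
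\end{equation}
Consequently $\|\sin\Theta(P,Q_t)\|_F\le\max\{\kappa^t\tau(Q_0),\ \delta_E,\ \dT\}$.
\end{theorem}

If $S$ contains the nonzero rows of $P$, then $\dT=0$ and $\lambda_1$ plays no role. If also $E=0$, the subspace error tends to zero geometrically.

\begin{remark}
The theorem can be applied again from any iterate. A poor start calls for large $k_i$, but once $\tau(Q_t)\le1$ the levels can be lowered to $200s/h^2$, which can only decrease $\nu$. This supports the practice, recommended in~\cite{YZ,LA}, of starting with large truncation levels and then reducing them.
\end{remark}

The proof uses two lemmas. Lemma~\ref{lem:volume} treats the orthogonalization and Lemma~\ref{lem:trunc} treats the truncation. Determinants have served as progress measures for stochastic subspace methods~\cite{DOR,ZB}. Here we need a contraction of $\tau$ that requires nothing of the unwanted component except a Frobenius norm bound.

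\begin{lemma}\label{lem:volume}
Let $X=P^TQ$ be nonsingular, $\sigma=\sigma_{\min}(X)$ and $y=\|\sin\Theta(P,Q)\|_F$.
\begin{enumerate}
\item[(i)] $\max\{1,y\}/\sigma\le1/v(Q)$.
\item[(ii)] Let $\hat Z\in\mathbb R^{p\times m}$ and $\alpha>0$ satisfy $\|P^T\hat Z\xi\|\ge\alpha\|X\xi\|$ for all $\xi$, and put $b=\|P^{\perp T}\hat Z\|_F/\alpha$. Then $\hat Z$ has full column rank and $Q^+=\qr(\hat Z)$ satisfies $\tau(Q^+)^2\le\exp(b^2/\sigma^2)-1$. If $b\le\kappa y$ for some $\kappa\le1$, then $\tau(Q^+)\le\kappa\,\tau(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Clearly $\sigma\ge v(Q)$. If $\theta_1$ is the largest angle, then
\[
v(Q)^{-2}=\sigma^{-2}\prod_{j\ge2}(1-\sin^2\theta_j)^{-1}\ge\sigma^{-2}\Big(1+\sum_{j\ge2}\sin^2\theta_j\Big)\ge y^2/\sigma^2 .
\]

(ii) Put $\hat X=P^T\hat Z/\alpha$ and $\hat Y=P^{\perp T}\hat Z/\alpha$. Then $\hat X^T\hat X\succeq X^TX\succ0$, so $\hat Z$ has full rank. Define
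\[
f(x)=\det\big(I+x\,\hat Y(X^TX)^{-1}\hat Y^T\big)=\frac{\det(X^TX+x\,\hat Y^T\hat Y)}{\det(X^TX)} .
\]
By monotonicity of the determinant on positive definite matrices,
\[
1+\tau(Q^+)^2=\frac{\det(\hat X^T\hat X+\hat Y^T\hat Y)}{\det(\hat X^T\hat X)}
=\det\big(I+\hat Y(\hat X^T\hat X)^{-1}\hat Y^T\big)\le f(1).
\]
The first claim follows from $f(1)\le\exp\Tr(\hat Y(X^TX)^{-1}\hat Y^T)\le\exp(b^2/\sigma^2)$.

For the second claim we may assume $b>0$. Let $x_0=y^2/b^2\ge1$. The positive definite matrix $X^TX+x_0\hat Y^T\hat Y$ has trace $(m-y^2)+y^2=m$, so its determinant is at most one by the AM--GM inequality. Thus $f(x_0)\le1+\tau(Q)^2$. The polynomial $f$ has nonnegative coefficients and $f(0)=1$. Therefore
\[
\tau(Q^+)^2\le f(1)-1\le\frac{f(x_0)-1}{x_0}\le\kappa^2\tau(Q)^2 .\qedhere
\]
\end{proof}

Part (i) of the next lemma is the usual counting argument for hard thresholding~\cite{YZ,JTK,SL}. Parts (ii) and (iii) keep track of the deleted mass. Part (iii) is used only in Section~\ref{sec:local}.

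\begin{lemma}\label{lem:trunc}
Let $z\in\mathbb R^p$ and $0<\varepsilon\le1$. Let $F,S$ be index sets such that $|S|\le\varepsilon^2|F|$ or $|F|=p$, and such that the entries of $z$ on $F\setminus S$ dominate those on $S\setminus F$ in absolute value. Put $\hat z=z_F$ and $d=z-\hat z$.
\begin{enumerate}
\item[(i)] $\|d_S\|\le\varepsilon\|z_{S^c}\|$.
\item[(ii)] For every $x\in\mathbb R^p$, $\ \|z-x-d_{S^c}\|^2\le\|z-x\|^2+2\|x_{S^c}\|^2-\frac12\|d_{S^c}\|^2$.
\item[(iii)] Let $\Pi$ be the orthogonal projector onto a subspace of vectors supported in $S$, and let $w=(I-\Pi)z$. Then $\|\Pi d\|\le\varepsilon\|w\|$ and
\[
\|(I-\Pi)\hat z\|^2+\|(I-\Pi)d\|^2\le(1+4\varepsilon)\|w\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $j=|S\setminus F|>0$. Then $|F\setminus S|=|F|-|S|+j\ge j|F|/|S|\ge j/\varepsilon^2$. Comparing mean squares gives $\|d_S\|^2/j\le\|z_{F\setminus S}\|^2/|F\setminus S|$, which proves (i).

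(ii) Since $z^Td_{S^c}=\|d_{S^c}\|^2$, the left side equals $\|z-x\|^2-\|d_{S^c}\|^2+2x^Td_{S^c}$. Now use $2x^Td_{S^c}\le2\|x_{S^c}\|^2+\frac12\|d_{S^c}\|^2$.

(iii) We have $z_{S^c}=w_{S^c}$, so $\|d_S\|\le\varepsilon\|w\|$ by (i). The first claim follows from $\Pi d=\Pi d_S$. The vectors $(I-\Pi)\hat z$ and $(I-\Pi)d$ sum to $w$ and have disjoint supports outside $S$. On $S$ they equal $w_S-f$ and $f$, where $f=(I-\Pi)d_S$. Their inner product is therefore $(w_S-f)^Tf\ge-2\varepsilon\|w\|^2$. Expanding $\|w\|^2$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale so that $\lambda_m=1$. We prove~\eqref{eq:onestep} by induction on $t$, using the notation of~\eqref{eq:split} and Lemma~\ref{lem:volume} with $Q=Q_{t-1}$. Put
\[
y_*=\max\{\delta_E,\dT\}/1.1,\qquad \bar y=\max\{y,y_*\},\qquad \varepsilon=\frac{hv_0}{10\kappa},\qquad \zeta=\|\Delta_{S^c}\|_F .
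\]
Since $h\le\kappa$, we have $\varepsilon\le1$, and Lemma~\ref{lem:trunc} applies to every column of $Z$. The induction hypothesis gives $\tau(Q)\le\max\{\tau(Q_0),1/5\}$, hence $v(Q)\ge v_0/1.1$. Lemma~\ref{lem:volume}(i) and the definitions yield
\begin{equation}\label{eq:basic}
\frac{\bar y}\sigma\le\frac{1.1}{v_0},\qquad
\frac{y_*}\sigma\le\frac{1.1\,y_*}{v_0}\le\frac15,\qquad
\nu\le\frac{hy_*}{10},\qquad
\eta\le\frac{\sqrt{\kappa h}\,y_*}4\le\frac{\kappa\bar y}4 .
\end{equation}
Note also that $\|P_{S^c}\|_F\le\eta$.

\emph{Perturbation.} Apply~\eqref{eq:noise} with $G=(PX)_S$, for which $\|Q-G\|_F\le y+\eta\le\frac54\bar y$. This gives $\|N\|_F\le hy_*/10+hv_0\bar y/16$. By~\eqref{eq:basic},
\begin{equation}\label{eq:N}
\|N\|_F\le h\bar y/6,\qquad \|N\|_F/\sigma\le h/10 .
\end{equation}
Hence $B=Z-P\Lambda X$ satisfies $\|B\|_F\le\gamma y+\|N\|_F\le(\gamma+h/6)\bar y$.

\emph{Truncation.} We have $\|Z_{S^c}\|_F\le\|B\|_F+\eta\le\frac54\kappa\bar y$. Lemma~\ref{lem:trunc}(i) then gives
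\begin{equation}\label{eq:DS}
\|\Delta_S\|_F\le hv_0\bar y/8,\qquad \|\Delta_S\|_F/\sigma\le h/7 .
\end{equation}
If $\bar y=0$, these bounds show that $\hat Z=P\Lambda X$ and $\tau(Q^+)=0$. So assume $\bar y>0$. Apply Lemma~\ref{lem:trunc}(ii) with $x$ ranging over the columns of $P\Lambda X$:
\[
\|B-\Delta_{S^c}\|_F^2\le\Big[\Big(\gamma+\frac h6\Big)^2+\frac{\kappa h}8\Big]\bar y^2-\frac{\zeta^2}2
\le\Big(\gamma+\frac h2\Big)^2\bar y^2-\frac{\zeta^2}2 .
\]
The last step uses $(\gamma+h/2)^2-(\gamma+h/6)^2\ge2\kappa h/9$. Since $\hat Z-P\Lambda X=B-\Delta_{S^c}-\Delta_S$ and $\gamma+h/2\le1$, taking square roots and adding~\eqref{eq:DS} gives
\begin{equation}\label{eq:bottom}
\|P^{\perp T}\hat Z\|_F\le\Big(\gamma+\frac{5h}8\Big)\bar y-\frac{\zeta^2}{4\bar y}.
\end{equation}

\emph{Orthogonalization.} We have $P^T\hat Z=\Lambda X+P^T(N-\Delta_S-\Delta_{S^c})$ and $\|P^T\Delta_{S^c}\|_2\le\eta\zeta$. Using $\|\xi\|\le\|X\xi\|/\sigma$, \eqref{eq:N} and~\eqref{eq:DS}, we get
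\[
\|P^T\hat Z\xi\|\ge\alpha\|X\xi\|\ \text{ for all }\xi,\qquad \alpha=1-\frac h4-\frac{\eta\zeta}\sigma .
\]
By~\eqref{eq:basic}, $\eta\bar y/\sigma\le\sqrt h/20$, and so $\eta\zeta\bar y/\sigma\le\zeta^2/(4\bar y)+h\bar y/400$. Comparing with~\eqref{eq:bottom},
\[
\kappa\alpha\bar y\ge\Big(\gamma+\frac{3h}4-\frac h{400}\Big)\bar y-\frac{\zeta^2}{4\bar y}>\|P^{\perp T}\hat Z\|_F .
\]
In particular $\alpha>0$, and Lemma~\ref{lem:volume}(ii) applies with $b\le\kappa\bar y$. If $y\ge y_*$, it gives $\tau(Q^+)\le\kappa\tau(Q)$. Otherwise $y<y_*\le1/5$ and $\sigma^2\ge24/25$, so it gives
\[
\tau(Q^+)^2\le\exp(25y_*^2/24)-1\le(1.1\,y_*)^2 .
\]
This proves~\eqref{eq:onestep}. The last assertion follows by iteration and~\eqref{eq:compare}.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $S$ be the set of nonzero rows of $P$ and $s=|S|$. Suppose $\|\tan\Theta(P,Q_0)\|_F\le1$, $k_i\ge1100\,s/g^2$ for all $i$, and $\max\{\rho,\nu\}\le(\lambda_m-\lambda_{m+1})/200$. Then for all $t$,
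\[
\|\sin\Theta(P,Q_t)\|_F\le\max\Big\{1.4\Big(1-\frac g2\Big)^t,\ \frac{22\,\nu}{\lambda_m-\lambda_{m+1}}\Big\}.
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:compare}, $v_0^2\ge1/e$ and $\tau(Q_0)\le1.4$. Apply Theorem~\ref{thm:main} with $h=g/2$ and $\eta=0$.
\end{proof}

\section{Truncated Orthogonal Iteration with Column-Dependent Sparsity}\label{sec:local}
Theorem~\ref{thm:main} uses one set $S$ for all columns. This is unavoidable when the leading eigenvalues coincide (Proposition~\ref{prop:block}), but not when they lie on different scales. For $i\le m$ define the window
\[
W_i=\{a\le m:\ \lambda_i/4\le\lambda_a\le4\lambda_i\}.
\]
Let $\Pi_i$ be the orthogonal projector onto $\operatorname{span}\{p_a:a\in W_i\}$, and let $S_i$ be the union of the supports of these eigenvectors. These sets are now used in~\eqref{eq:nurho}. We measure the start by
\[
d(Q)=\|Q\Lambda Q^T-P\Lambda P^T\|_F ,
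\]
which allows arbitrary mixing of eigenvectors with sufficiently close eigenvalues.

\begin{theorem}\label{thm:local}
There are absolute constants $c,C>0$ with the following property. Suppose
\[
k_i\ge\min\{p,\ C|S_i|/g^2\}\ \text{ for all }i,\qquad \rho\le cg\lambda_m,\qquad d(Q_0)\le cg^2\lambda_m .
\]
Then for every $t$ with $t\nu\le cg^2\lambda_m$, the iterate $Q_t$ is well defined and its columns $q_i^{(t)}$ satisfy
\begin{equation}\label{eq:local}
\lambda_m\|\sin\Theta(P,Q_t)\|_F\le\Big(\sum_{i=1}^m\lambda_i^2\|(I-\Pi_i)q_i^{(t)}\|^2\Big)^{1/2}
\le\frac43\Big(1-\frac g{48}\Big)^td(Q_0)+\frac{C\nu}g .
\end{equation}
If any two of $\lambda_1,\dots,\lambda_m$ are either equal or differ by a factor greater than four, and $\nu\le cg^2\lambda_m$, then~\eqref{eq:local} holds for all $t$.
\end{theorem}

\begin{remark}
There is no restriction on $t$ when $\nu=0$. When $\nu>0$, the permitted range is long enough to reach the noise level. Indeed $(1-g/48)^t\le48/(g(t+1))$, so at $t=\lfloor cg^2\lambda_m/\nu\rfloor$ the first term on the right of~\eqref{eq:local} is at most $64\nu/g$. If $W_i=\{i\}$, column $i$ recovers $p_i$ up to sign with $k_i=O(\|p_i\|_0/g^2)$, even if other leading eigenvectors are dense.
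\end{remark}

Rescale so that $\lambda_m=1$. We form the matrices in~\eqref{eq:split} in the original coordinates and then express them in the eigenbasis of $\bar A$. Thus $\bar A$ is diagonal and $X=P^TQ$ is the top $m\times m$ block of $Q$. Put $\mu_a=\lambda_a$ for $a\le m$, $\mu_a=0$ for $a>m$, and $M=\diag(\mu_1,\dots,\mu_p)$.

For a matrix with $m$ columns, let $\cL$ keep the entries $(a,i)$ with $4\mu_a<\mu_i$, and let $\cU$ keep those with $\mu_a>4\mu_i$; all other entries are set to zero. Then $\cL+\cU$ applies $I-\Pi_i$ to column $i$. Because $\mu$ is nonincreasing, every upper triangular $T$ satisfies
\begin{equation}\label{eq:tri}
\cL(KT)=\cL((\cL K)T),\qquad \cU(KT^T)=\cU((\cU K)T^T).
\end{equation}
We track
\[
\ell=\|\cL(Q\Lambda)\|_F,\qquad u=\|\cU(\bar AQ)\|_F,\qquad D=D(Q)=\big(\ell^2+\tfrac34u^2\big)^{1/2}.
\]
With $\tilde\gamma=\max\{\gamma,1/4\}$, an entrywise comparison gives
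\begin{equation}\label{eq:entry}
\|\sin\Theta(P,Q)\|_F\le\|\cL Q\|_F\le\ell,\qquad
\|\cL(\bar AQ)\|_F\le\tilde\gamma\ell,\qquad
\|\cU Q\|_F\le\|\cU(Q\Lambda)\|_F\le u/4 .
\end{equation}
If $V=[Q,Q^\perp]$ is orthogonal, then $d(Q)^2=\|VM-MV\|_F^2=\sum_{a,i}(\mu_a-\mu_i)^2V_{ai}^2$. Hence
\begin{equation}\label{eq:dcontrols}
(\ell^2+u^2)^{1/2}\le\tfrac43d(Q),\qquad \|\bar AQ-Q\Lambda\|_F\le d(Q).
\end{equation}

Lemma~\ref{lem:drift}, proved in the Appendix, shows that $d$ can grow only slowly. Lemma~\ref{lem:contract} shows that $D$ contracts while $d$ is small.

\begin{lemma}\label{lem:drift}
Let $d(Q)\le\delta$ and $\|H\|_F\le\delta$, where $\delta\le1/20$. Then $\bar AQ+H$ has full column rank, and its QR factorization $Q^+R$ satisfies
\[
\|R\Lambda^{-1}\|_2\le1+2\delta,\qquad \|R^{-1}\Lambda\|_2\le1+5\delta,\qquad d(Q^+)\le d(Q)+2\|H\|_F .
\]
\end{lemma}

\begin{lemma}\label{lem:contract}
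There is an absolute constant $C_1\ge1$ with the following property. Let $\rho\le\delta\le1/20$ and $k_i\ge\min\{p,|S_i|/\delta^2\}$ for all $i$. In one step of TOrth, $H=N-\Delta=\hat Z-\bar AQ$ satisfies $\|H\|_F\le C_1(D+\nu)$. If moreover $d(Q)\le\delta$ and $\|H\|_F\le\delta$, then
\[
D(Q^+)\le(1-g/24)D+C_1(\delta D+\nu).
\]
\end{lemma}

\begin{proof}
\emph{Truncation.} Apply~\eqref{eq:noise} to the matrix $G$ with columns $\Pi_iq_i$. By~\eqref{eq:entry}, $\|N\|_F\le\nu+\delta D$, and hence $\omega:=\|(\cL+\cU)Z\|_F=O(D+\nu)$. Summing Lemma~\ref{lem:trunc}(iii) over the columns gives
\begin{equation}\label{eq:sphere}
\|\Delta-\cL\Delta-\cU\Delta\|_F\le\delta\omega,\qquad
\|(\cL+\cU)\hat Z\|_F^2+\|(\cL+\cU)\Delta\|_F^2\le(1+4\delta)\omega^2 .
\end{equation}
This proves the bound on $H$. From $Z=\hat Z+\Delta$ we have $\|\cU\hat Z\|_F^2+\|\cU\Delta\|_F^2\ge\frac12\|\cU Z\|_F^2$. Subtracting this from~\eqref{eq:sphere} gives
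\[
\|\cL\hat Z\|_F^2+\|\cL\Delta\|_F^2\le(1+8\delta)\big(\|\cL Z\|_F^2+\tfrac12\|\cU Z\|_F^2\big),
\]
and therefore
\begin{equation}\label{eq:half}
\big(\|\cL\hat Z\|_F^2+\|\cL\Delta\|_F^2\big)^{1/2}\le\big(\tilde\gamma^2\ell^2+\tfrac12u^2\big)^{1/2}+O(\delta D+\nu).
\end{equation}

\emph{Components along smaller eigenvalues.} Now assume $d(Q)\le\delta$ and $\|H\|_F\le\delta$. Lemma~\ref{lem:drift} applies to $\hat Z=Q^+R$ and gives $d(Q^+)\le3\delta$. We mark the quantities belonging to $Q^+$ with a superscript $+$. From $Q^+\Lambda=\hat ZR^{-1}\Lambda$ and~\eqref{eq:tri},
\begin{equation}\label{eq:lplus}
\ell^+\le(1+5\delta)\|\cL\hat Z\|_F=\|\cL\hat Z\|_F+O(\delta D+\nu).
\end{equation}

\emph{Components along larger eigenvalues.} Since $Q^T\bar AQ^+=R^T-H^TQ^+$,
\begin{equation}\label{eq:three}
P^T\bar AQ^+=XR^T-XH^TQ^++P^T(I-QQ^T)\bar AQ^+ .
\end{equation}
We apply $\cU$ to the three terms in turn. For the first, $XR^T=(X\Lambda)(R\Lambda^{-1})^T$, so~\eqref{eq:tri} and~\eqref{eq:entry} give $\|\cU(XR^T)\|_F\le(1+2\delta)u/4$.

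For the second, split $H$ into $\cL H$, $\cU H$ and the remainder. The part $\cL H$ contributes at most $\|\cL\Delta\|_F+\|N\|_F$. By~\eqref{eq:sphere}, the remainder contributes at most $\delta\omega+\|N\|_F$. The part $\cU H$ vanishes outside its top $m\times m$ block $K$, and so contributes $\|\cU(XK^TX^+)\|_F$. Let $X_0=X-\cU X$ and $X_0^+=X^+-\cU X^+$. A nonzero term $(X_0)_{aj}K_{bj}(X_0^+)_{bi}$ requires
\[
\mu_a\le4\mu_j<\mu_b\le4\mu_i ,
\]
and hence $\cU(X_0K^TX_0^+)=0$. By~\eqref{eq:entry} and~\eqref{eq:dcontrols}, both $\|\cU X\|_F$ and $\|\cU X^+\|_F$ are at most $\delta$. Thus $\|\cU(XK^TX^+)\|_F=O(\delta\|H\|_F)=O(\delta D+\nu)$.

For the third term, $\|P^T(I-QQ^T)\|_F=\|\sin\Theta(P,Q)\|_F\le D$. Moreover
\[
(I-QQ^T)\bar AQ^+=(I-QQ^T)\big[(\bar AQ^+-Q^+\Lambda)+(\bar AQ-Q\Lambda+H)R^{-1}\Lambda\big]
\]
has norm $O(\delta)$ by~\eqref{eq:dcontrols}. The third term is therefore $O(\delta D)$. Altogether,
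\begin{equation}\label{eq:uplus}
u^+\le\|\cL\Delta\|_F+u/4+O(\delta D+\nu).
\end{equation}

\emph{Conclusion.} Combine~\eqref{eq:lplus} and~\eqref{eq:uplus} using $\frac34(a+b)^2\le a^2+3b^2$, and then apply~\eqref{eq:half}:
\begin{align*}
D(Q^+)&\le\big(\|\cL\hat Z\|_F^2+\|\cL\Delta\|_F^2+\tfrac3{16}u^2\big)^{1/2}+O(\delta D+\nu)\\
&\le\big(\tilde\gamma^2\ell^2+\tfrac{11}{16}u^2\big)^{1/2}+O(\delta D+\nu).
\end{align*}
The last square root is at most $\max\{\tilde\gamma,\sqrt{11/12}\}\,D\le(1-g/24)D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take $\delta=g/(48C_1)$, $C=(48C_1)^2$ and $c\le1/(48C_1)$. Let $H_j$ be the matrix $H$ in the step from $Q_j$. We claim that $d(Q_j)\le\delta$ and $\|H_j\|_F\le\delta$ for all $j<t$.

Suppose that this holds for all indices below some $j\le t$. Lemma~\ref{lem:contract} and~\eqref{eq:dcontrols} then give
\begin{equation}\label{eq:Dj}
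D(Q_i)\le\tfrac43(1-g/48)^id(Q_0)+48C_1\nu/g\qquad(i\le j).
\end{equation}
If $j<t$, the first part of Lemma~\ref{lem:contract} yields
\[
\sum_{i\le j}\|H_i\|_F=O\big((d(Q_0)+t\nu)/g\big)=O(cg).
\]
Lemma~\ref{lem:drift} gives $d(Q_j)\le d(Q_0)+2\sum_{i<j}\|H_i\|_F=O(cg)$. For a small enough absolute $c$ both bounds are at most $\delta$, which proves the claim. Now~\eqref{eq:Dj} holds with $i=t$, and~\eqref{eq:entry} shows that the middle expression in~\eqref{eq:local} lies between $\|\sin\Theta(P,Q_t)\|_F$ and $D(Q_t)$.

Under the final hypothesis of the theorem, $\mu_a<\mu_i$ implies $4\mu_a<\mu_i$. Hence
\[
d(Q)^2=2\sum_{i\le m}\sum_a\mu_i(\mu_i-\mu_a)Q_{ai}^2\le2\ell^2 .
\]
So~\eqref{eq:Dj} directly bounds $d(Q_j)$ and $\|H_j\|_F$ by $O(cg)$, and the induction continues for all $j$.
\end{proof}

\section{Relations to Existing Algorithms}\label{sec:relations}
For $m=1$, TOrth is the truncated power method. With $E=0$ and $h=g/2$, Theorem~\ref{thm:main} needs $k$ of order $s/(g^2v_0^2)$ and gives a final error of order $\eta/\sqrt g$. These are the orders in~\cite[Theorem 1]{HMWW}, where the constants are smaller and general Hermitian matrices are allowed. The perturbed case with $m=1$ is treated in~\cite{YZ}. Theorem~\ref{thm:main} obtains these orders for every $m$, with constants independent of $m$.

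The closest block result we know for general matrices concerns the method SOAP of~\cite{WLL}, which truncates rows between two QR factorizations. That analysis assumes exact row sparsity, keeps a number of entries per column of order $ms/g^2$, requires $\|Q_0Q_0^T-PP^T\|_F\le\sqrt2/4$ or less, and gives the rate $((1+3\gamma)/(3+\gamma))^{1/4}$. For TOrth, Corollary~\ref{cor:exact} needs a factor $m$ fewer entries per column and applies in a larger region. Theorem~\ref{thm:main} also covers distant starts, approximate sparsity and all rates above $\gamma$. Theorem~\ref{thm:local} has no analogue for a method that uses one common set of rows.

The method ITSPCA~\cite{Ma} thresholds each column at a fixed magnitude, and its guarantees are specific to the spiked covariance model. Our bounds are deterministic, but they apply to sample covariances. For $n\ge mk\log p$ sub-Gaussian samples with variance proxy one and $k_i=k\ge|S_i|$, the submatrix bound~\cite[Corollary 1]{KSTZ} gives $\nu,\rho=O(\sqrt{mk\log p/n})$ with high probability. The perturbation measure of~\cite{LA} involves all $p$ rows of $E$, and is at least of order $\sqrt{p/n}$ already for standard Gaussian data.

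The form of~\eqref{eq:onestep} follows the analysis of the noisy power method by Hardt and Price~\cite{HP}. Their condition on the error in each step does not cover truncation in general, since the deleted part can be as large as the whole unwanted component $(I-PP^T)\bar AQ$.

\section{Worst-Case Examples}\label{sec:examples}
In this section $e_j$ is a coordinate vector and $\mathbf u_I=|I|^{-1/2}\sum_{j\in I}e_j$. All examples have $\lambda_1=\dots=\lambda_m=1$ and $\lambda_{m+1}=\gamma$, and exist in every sufficiently large dimension $p$.

\subsection{Spurious Fixed Points}

\begin{proposition}\label{prop:sharp}
Let $m\ge1$ and $5/6\le\gamma<1$. In each of the following cases there is an instance with $k_1=\dots=k_m=k$ on which $Q_t=Q_0$ for all $t$.
\begin{enumerate}
\item[(a)] Given $s>m$, $v\in(0,1)$ and $2\le k\le1+(s-m)/(36g^2v^2)$: the matrix $P$ has $s$ nonzero rows, $E=0$, and $v(Q_0)=v$.
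\item[(b)] Given $k\ge2$ and $0<\eta<2\sqrt g$: some set $S$ of size $m$ has $\|(P\Lambda)_{S^c}\|_F=\eta$, $E=0$, and $\|\sin\Theta(P,Q_0)\|_F=\eta/(2\sqrt g)$.
\item[(c)] Given $k\ge2$: the set $S$ of nonzero rows of $P$ has size $m$, $\nu>0$ is arbitrarily small, and $\|\sin\Theta(P,Q_0)\|_F\ge\nu/g$.
\end{enumerate}
\end{proposition}

Thus for $\gamma\ge5/6$ and $h=g/2$, the truncation level in~\eqref{eq:hyp} (when $s\ge2m$), the term $\dT$ and the term $\delta_E$ are each optimal up to an absolute constant. Letting $v\to1$ in (a) shows that the factor $g^{-2}$ in the truncation level of Theorem~\ref{thm:local} is needed however small the neighborhood. For $m=1$, parts (a) and (b) prove that both multiplicative factors discussed after~\cite[Theorem 1]{HMWW} are necessary.

\begin{proof}
We begin with a construction for $m=1$ and $p\ge3$. Let $\bar x,x$ be unit vectors with $\bar x^Tx=v$. Suppose that $\theta\in\mathbb R$ and $f\perp x$ satisfy
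\begin{equation}\label{eq:realize}
\bar x^Tf=(1-\theta)v,\qquad \Gamma:=\theta(\gamma-\theta)+gv^2-\|f\|^2>0 .
\end{equation}
Put $w=(\gamma-\theta)x+gv\bar x-f$. Direct computation gives $w^T\bar x=0$ and $\gamma w^Tx-\|w\|^2=\Gamma$. Hence
\[
\bar A=\gamma I+g\bar x\bar x^T-\frac{ww^T}{w^Tx}
\]
is positive definite, has leading eigenpair $(1,\bar x)$ and second eigenvalue $\gamma$, and satisfies $\bar Ax=\theta x+f$. Below, $I$ and $J$ are disjoint sets not containing $1$, with $|J|=k-1$.

(a) Take $|I|=s-m$, $\beta=\sqrt{1-v}$, and
\[
\bar x=\sqrt v\,e_1+\beta\mathbf u_I,\qquad x=\sqrt v\,e_1+\beta\mathbf u_J,\qquad
\theta=1-3g\beta^2,\qquad f=3g\beta v\,\mathbf u_I .
\]
The first condition in~\eqref{eq:realize} is immediate. Since $\beta^2+v^2\le1$ and $g\le1/6$,
\[
\Gamma=g\beta^2\big[1+\beta^2+3g-9g(\beta^2+v^2)\big]>0 .
\]
The entries of $\bar Ax$ on $I$ equal $3g\beta v/\sqrt{|I|}$. This is at most $\sqrt v/2$, and by the bound on $k$ it is at most $\beta/(2\sqrt{k-1})$. As $\theta>1/2$, these entries are strictly smaller than the $k$ nonzero entries of $\theta x$. So truncation removes $f$, and $x$ is fixed.

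(b) Define $v>0$ by $v^2=1-\eta^2/(4g)$, and let $a=v/\sqrt{1-\eta^2}\in(0,1)$. Take
\[
\bar x=\sqrt{1-\eta^2}\,e_1+\eta\mathbf u_I,\qquad x=ae_1+\sqrt{1-a^2}\,\mathbf u_J,\qquad
\theta=1-\frac{\eta^2}2,\qquad f=\frac{\eta v}2\mathbf u_I .
\]
Then~\eqref{eq:realize} holds, with $\Gamma=\eta^2(1-v^2-\eta^2)/4+g\eta^2/2>0$. For $|I|$ large, the entries of $f$ are smaller than the nonzero entries of $\theta x$, so $x$ is fixed. Take $S=\{1\}$.

For general $m$ in (a) and (b), take the direct sum of each of $\bar A$, $\bar x$ and $x$ with the identity of order $m-1$, and add the new coordinates to $S$.

(c) Let $p_i=e_i$, and let $Q_0$ have columns $\cos\varphi\,e_i+\sin\varphi\,e_{m+i}$ with $\varphi>0$ small. Take $\bar A=\gamma I+gPP^T$ and $A=\gamma I+gQ_0Q_0^T$. Then $Q_0$ is fixed and $\|E\|_2=g\sin\varphi$. Hence $0<\nu\le g\sqrt m\sin\varphi=g\|\sin\Theta(P,Q_0)\|_F$.
\end{proof}

\begin{remark}\label{rem:false}
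Take (a) with $m=1$, $s=k=2$, $\gamma=5/6$, $v=1/2$ and $p=2000$. The main theorem of~\cite{LA} would give
\[
\frac14=v^2\ge\frac{v^2}{(1-\gamma^2)v^2+\gamma^2}-2\sqrt{\frac2p}=\frac{12}{37}-2\sqrt{0.001}>0.26,
\]
which is false. The truncation lemma in~\cite{LA} treats the deleted entries on the true support as the smallest entries of the whole vector, whereas they need only be smaller than the retained ones. This is the origin of the denominator $p$ in~\eqref{eq:old}.
\end{remark}

\subsection{Obstructions for Several Eigenvectors}
The next examples show that in Theorem~\ref{thm:main} the number $s$ cannot be replaced by $\max_i\|p_i\|_0$, and $v_0$ cannot be replaced by the smallest canonical cosine.

\begin{proposition}\label{prop:block}
Let $0<\gamma<1$, $A=\bar A=\gamma I+gPP^T$ and $k_1=\dots=k_m=k$. The following hold for every $t\ge1$ for which $Q_t$ is defined.
\begin{enumerate}
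\item[(a)] If $k\le m$, there are $P$ with $\|p_i\|_0=2$ for all $i$ and $Q_0$ with $\tau(Q_0)=d(Q_0)=0$ such that $\|\sin\Theta(P,Q_t)\|_2\ge1/\sqrt5$.
\item[(b)] If $s\ge m$, $0<\theta<\pi/2$ and $k<\gamma^2(s-m+1)\,m\tan^2\theta$, there are $P$ with $s$ nonzero rows and $Q_0$ with all canonical angles equal to $\theta$ such that $\|\sin\Theta(P,Q_t)\|_2=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $p_j=(2e_{2j-1}+e_{2j})/\sqrt5$, and let $Q_0$ be an orthonormal basis of their span with first column $k^{-1/2}\sum_{j\le k}p_j$. The first column of $Q_1$ is $x=k^{-1/2}\sum_{j\le k}e_{2j-1}$. The vector $\sqrt k\,\bar Ax$ has $k$ entries $\gamma+4g/5$ on the support of $x$, and its other nonzero entries equal $2g/5$. So the first column remains $x$, whose distance from the span of $P$ is $1/\sqrt5$.

(b) Let $p_1=\mathbf u_I$ with $|I|=s-m+1$, and let $p_2,\dots,p_m$ be coordinate vectors outside $I$. Choose disjoint sets $J_1,\dots,J_m$ of size $k$ outside the nonzero rows of $P$, and an orthogonal matrix $U$ with first row $m^{-1/2}(1,\dots,1)$. Set
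\[
Q_0=\cos\theta\,PU+\sin\theta\,[\mathbf u_{J_1},\dots,\mathbf u_{J_m}].
\]
Column $i$ of $\bar AQ_0$ equals $\cos\theta/\sqrt{m|I|}$ on $I$ and takes the larger value $\gamma\sin\theta/\sqrt k$ on $J_i$. Hence $Q_1$ vanishes on $I$. Multiplication by $\bar A$, truncation and QR all preserve this property, so $p_1^TQ_t=0$.
\end{proof}

\section{Conclusions}
TOrth contracts the Fubini--Study tangent in the same way that the truncated power method contracts the ordinary tangent. For $\gamma\ge5/6$, the resulting truncation level, truncation error and perturbation error are optimal up to constants. Near the solution, the truncation level of a column is governed only by the eigenvectors on its own spectral scale.

Several questions remain open. The truncation level in Theorem~\ref{thm:main} is sharp as a function of $v_0$, but when many initial angles are large, $v_0^{-2}$ can be exponentially larger than the factor $\|\tan\Theta\|_F^2$ forced by Proposition~\ref{prop:block}(b). We do not know whether the restriction on $t$ in Theorem~\ref{thm:local} is needed when $\nu>0$. We have also not analyzed the second algorithm of~\cite{LA}, which truncates again after the QR step.

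\section*{Appendix}
We prove Lemma~\ref{lem:drift} in the notation of Section~\ref{sec:local}, where $\lambda_m=1$. The second part of the proof uses two classical ideas: the continuous interpolation of QR iteration~\cite{Symes,DNT}, and weighted traces as Lyapunov functions for isospectral flows~\cite{Brockett}.

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
\emph{The triangular factor.} By~\eqref{eq:dcontrols}, $(\bar AQ+H)\Lambda^{-1}=Q+J$ with $\|J\|_F\le2\delta$. This matrix has full column rank, and its triangular factor is $T=R\Lambda^{-1}$. So the singular values of $T$ lie in $[1-2\delta,1+2\delta]$, and $\|T^TT-I\|_F\le4\delta+4\delta^2$. The strictly lower part of $T-T^{-T}$ is that of $-T^{-T}$, and $|x-1/x|\ge|1-1/x|$ for $x>0$. Therefore
\[
\|T^{-1}-I\|_F\le\|T-T^{-T}\|_F=\|T^{-T}(T^TT-I)\|_F\le\frac{4\delta+4\delta^2}{1-2\delta}\le5\delta .
\]
The matrix $R^{-1}\Lambda-I=\Lambda^{-1}(T^{-1}-I)\Lambda$ arises by multiplying entry $(j,i)$ of $T^{-1}-I$, for $j\le i$, by $\lambda_i/\lambda_j\le1$. Hence $\|R^{-1}\Lambda\|_2\le1+5\delta$.

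\emph{The exact step.} We show that $d(\qr(\bar AQ))\le d(Q)$. By continuity we may assume $\lambda_p>0$. Let $\Phi_j$ be the orthogonal projector onto the span of the first $j$ columns of $Q$. Then
\[
d(Q)^2=2\sum_{i\le m}\lambda_i^2-2\sum_{j\le m}(\mu_j-\mu_{j+1})\Tr(M\Phi_j).
\]
It suffices to show that no $\Tr(M\Phi_j)$ decreases. Let $B=\log\bar A$, and for $x\in[0,1]$ let $\Phi(x)$ project onto $e^{xB}\operatorname{range}(\Phi_j)$. Then $\Phi(1)$ is the corresponding projector for $\qr(\bar AQ)$, and
\[
\Phi'=(I-\Phi)B\Phi+\Phi B(I-\Phi).
\]
Using $\Phi_{aa}=\sum_b\Phi_{ab}^2$, we obtain
\[
\frac{d}{dx}\Tr(M\Phi)=\sum_{a,b}\Phi_{ab}^2(\mu_a-\mu_b)(\log\lambda_a-\log\lambda_b)\ge0 .
\]

\emph{The perturbation.} For $x\in[0,1]$, factor $\bar AQ+xH=Q(x)R(x)$ and complete $Q(x)$ smoothly to an orthogonal matrix $V(x)$. The first part, applied to $xH$, gives $\|R(x)^{-1}\Lambda\|_2\le5/4$. The matrix $\Omega=V^TV'$ is skew-symmetric, and differentiation gives
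\[
V^THR^{-1}=V^TQ'(x)+\begin{bmatrix}R'R^{-1}\\0\end{bmatrix}.
\]
Since $R'R^{-1}$ is upper triangular, $\Omega_{ai}=(V^THR^{-1})_{ai}$ for $i\le m$ and $a>i$. As $Q(x)\Lambda Q(x)^T=VMV^T$,
\[
\Big\|\frac d{dx}\,Q(x)\Lambda Q(x)^T\Big\|_F^2=2\sum_{i\le m,\ a>i}(\mu_i-\mu_a)^2\Omega_{ai}^2
\le2\|HR^{-1}\Lambda\|_F^2\le4\|H\|_F^2 .
\]
Integrating over $[0,1]$ gives $d(Q^+)\le d(\qr(\bar AQ))+2\|H\|_F\le d(Q)+2\|H\|_F$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Brockett} R.~W. Brockett, \emph{Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems}, Linear Algebra Appl., 146 (1991), pp.~79--91.
\bibitem{DOR} C. De~Sa, K. Olukotun, and C. R\'e, \emph{Global convergence of stochastic gradient descent for some non-convex matrix problems}, in Proc. ICML, 2015.
\bibitem{DNT} P. Deift, T. Nanda, and C. Tomei, \emph{Ordinary differential equations and the symmetric eigenvalue problem}, SIAM J. Numer. Anal., 20 (1983), pp.~1--22.
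\bibitem{HMWW} N. Haj{\l}asz, C. Musco, J. Weare, and R.~J. Webber, \emph{Dimension-independent eigenvalue approximation for sparse matrices}, arXiv:2610.14620, 2026.
\bibitem{HP} M. Hardt and E. Price, \emph{The noisy power method: A meta algorithm with applications}, in Proc. NIPS, 2014.
\bibitem{JTK} P. Jain, A. Tewari, and P. Kar, \emph{On iterative hard thresholding methods for high-dimensional M-estimation}, in Proc. NIPS, 2014.
\bibitem{KSTZ} S. Kumar, P. Sarkar, K. Tian, and P. Zhang, \emph{Combinatorial sparse PCA beyond the spiked identity model}, arXiv:2603.02607, 2026.
\bibitem{LA} H. Liu and A. Aravkin, \emph{Analysis of truncated orthogonal iteration for sparse eigenvector problems}, arXiv:2103.13523, 2021.
\bibitem{Ma} Z. Ma, \emph{Sparse principal component analysis and iterative thresholding}, Ann. Statist., 41 (2013), pp.~772--801.
\bibitem{SL} J. Shen and P. Li, \emph{A tight bound of hard thresholding}, J. Mach. Learn. Res., 18 (2018).
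\bibitem{SS} G.~W. Stewart and J.-G. Sun, \emph{Matrix Perturbation Theory}, Academic Press, 1990.
\bibitem{Symes} W.~W. Symes, \emph{The QR algorithm and scattering for the finite nonperiodic Toda lattice}, Physica D, 4 (1982), pp.~275--280.
\bibitem{WLL} Z. Wang, H. Lu, and H. Liu, \emph{Nonconvex statistical optimization: Minimax-optimal sparse PCA in polynomial time}, arXiv:1408.5352, 2014.
\bibitem{YZ} X.-T. Yuan and T. Zhang, \emph{Truncated power method for sparse eigenvalue problems}, J. Mach. Learn. Res., 14 (2013), pp.~899--925.
\bibitem{ZB} D. Zhang and L. Balzano, \emph{Global convergence of a Grassmannian gradient descent algorithm for subspace estimation}, in Proc. AISTATS, 2016.
\end{thebibliography}

\end{document}
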